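\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}

\title{The Minimax Rate of Corruption-Tolerant Distributed Gradient Descent over Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Tan analyzed distributed gradient descent with noisy uplink and downlink channels and adversarially corrupted gradients. Their bound for smooth convex losses contains a noise term that does not decay with the number of rounds $T$. We show that, for Gaussian channels of known variance $\sigma^2$, the server alone can remove this floor with bounded average transmit power, and we find the optimal rate. For $M$-smooth convex losses in dimension $p$, the minimax suboptimality gap is of order
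\[
\frac{Mp^2\sigma^2}{p+\log n}.
\]
Here $n$ is $T$ discounted by an explicit function of the corruption budget, and is assumed to exceed an explicit threshold. The constants are universal, and the algorithm does not need to know the budget. The upper bound uses dithered broadcasts with polynomial weights that preserve convexity. The lower bound hides the minimizer in the phase of a lattice-periodic perturbation. If only the variance of the noise is constrained, the optimal floor is of order $Mp\sigma^2$.
\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, Adversarial corruptions, Gaussian channels, Minimax rates, Deconvolution, Lattices
\end{IEEEkeywords}

\section{Introduction}

When a model is trained over a wireless network, neither direction of communication is exact. The workers evaluate gradients at noisy copies of the parameter, and the server receives noisy copies of those gradients. Compromised workers may also alter what they send.

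Wang and Tan~\cite{WT} combined these effects in one model, with $m$ workers and an $\ell_2$ budget $C=C(T)$ on the alterations over $T$ rounds. Their main theorem~\cite[Theorem~1]{WT} concerns RDGD, a lazy mirror descent method with a $\mu$-strongly convex mirror map $\psi$ and Bregman divergence $D_\psi$. For convex, $M$-smooth, $K$-Lipschitz losses on a domain $\Theta\subset\R^p$, it gives
\begin{equation}\label{eq:WT}
\E[L(\hat\theta_T)-L(\theta^*)]\le
\frac1{\sqrt T}\Big(D_\psi(\theta^*,\theta_0)+\frac{K^2}{2\mu}+\frac{R_\Theta C}{m}\Big)
+(M+1)\sqrt p\,\sigma R_\Theta,
\end{equation}
where $R_\Theta=\max_{\theta\in\Theta}\|\theta-\theta^*\|$ and $\sigma^2$ bounds the noise variance per coordinate. The last term is a \emph{noise floor}. Because of it, \eqref{eq:WT} does not establish convergence even when $C=0$. Information-theoretic lower bounds are left open in~\cite{WT}.

The uplink part of the floor can be removed by averaging. The downlink noise, however, acts inside the gradient. On average the server sees the gradient of a blurred loss, whose minimizer may be in the wrong place. We determine how much of this blur can be undone, and how corruption interferes with undoing it.

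\subsection{Main Contributions}

Let $R$ be the diameter of $\Theta$, so that $R_\Theta\le R\le2R_\Theta$. Define the noise level $\nu$ and the \emph{effective horizon} $n$ by
\begin{equation}\label{eq:n}
\nu=(M+1)\sqrt p\,\sigma,\qquad n=\frac{T}{(1+C/(m\nu))^2}.
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

\begin{enumerate}
\item For Gaussian channels, we give an algorithm whose expected gap is
\[
\lesssim\ \min_{0\le k\le\log_2T-3}\bigg\{\frac{MR^2}{T^2}+459^k\,\frac{R(\nu+C/m)}{\sqrt T}+\frac{Mp^2\sigma^2}{p+k}\bigg\}
\]
(Theorem~\ref{thm:adapt}). This tends to zero whenever $C=o(m\sqrt T)$. The workers behave exactly as in~\cite{WT}. The server needs neither $C$ nor a Lipschitz constant.

\item We prove a matching lower bound for all server strategies. For $m\ge2$ and $n$ above an explicit threshold, the minimax gap is
\[
\asymp\frac{Mp^2\sigma^2}{p+\log n}
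\]
(Theorem~\ref{thm:main}). This is our main result. It identifies the joint dependence on the horizon, the budget, the dimension, the smoothness and the noise variance.

\item We show that some assumption on the noise law is necessary. Under the moment conditions of~\cite{WT}, RDGD itself has a floor of at most $Mp\sigma^2/2$. For one such noise law, no algorithm does better than order $M\min\{R^2,p\sigma^2\}$ at any horizon (Theorem~\ref{thm:general}).
\end{enumerate}

\subsection{Related Works}

Adversarial gradient errors without channel noise are well understood. Chang \emph{et al.}~\cite{Chang} analyzed gradient descent under cumulative budgets. G\"osgens and Van Parys~\cite{GV} obtained nearly exact bounds for nonsmooth losses under an $\ell_2$ budget. For smooth losses and errors of norm at most $\epsilon$, Sangsiri and Tao~\cite{ST} showed that the best attainable gap is of order $\epsilon R$. In the last two works, the price of corruption is linear in its size. We show that downlink noise can raise this price to the reciprocal of a logarithm.

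For noisy channels without an adversary, Wei and Shen~\cite{WS} and Upadhyay and Hashemi~\cite{UH} obtain convergence by letting the signal-to-noise ratio grow with time. At constant noise, the bounds of~\cite{UH} retain a downlink term proportional to the variance. For convex losses, a floor of order $Mp\sigma^2$ follows by combining randomized smoothing~\cite{DBW} with accelerated methods for noisy gradients~\cite{Lan,CDO}. This is essentially the case $k=0$ of our bound, and we do not regard that case as new. We know of no earlier result that goes below this floor in the present model, or that determines the optimal rate.

Noise in a chosen query point is called Berkson error in statistics. Ramdas \emph{et al.}~\cite{Ramdas} studied it for active learning of a threshold under uniform noise. Logarithmic rates are familiar from Gaussian deconvolution~\cite{CH,Fan}. Those results do not give ours. A general deconvolution kernel need not preserve convexity, and our lower bound must hide the entire law of a nonlinear function of the noise from adaptive queries.

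We borrow several ideas. Adding noise in order to extrapolate it away is the principle of SIMEX~\cite{CS}. Squared polynomials are used as concentrated densities by Lasserre~\cite{Lasserre}. Our outer iteration is Lan's accelerated method~\cite{Lan}, and our selection rule is a variant of Lepski's method~\cite{Lepski}. The near-uniformity of a Gaussian modulo a lattice underlies the smoothing parameter of Micciancio and Regev~\cite{MR} and lattice wiretap coding~\cite{LLBS}.

\subsection{Outline}

Section~\ref{sec:setting} describes the model. Section~\ref{sec:upper} presents the basic algorithm, and Section~\ref{sec:adapt} adapts it to an unknown budget. Section~\ref{sec:lower} gives the lower bounds and the minimax rate. Section~\ref{sec:general} treats general noise, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

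\subsection{Distributed Optimization over Noisy Channels}

Let $\Theta\subset\R^p$ be compact and convex, with diameter $R>0$. Worker $i\in[m]$ holds a convex loss $L_i:\R^p\to\R$ with $M$-Lipschitz gradient. We impose both conditions on all of $\R^p$ because noisy parameters can leave $\Theta$. The goal is to minimize $L=\frac1m\sum_iL_i$ over $\Theta$, and $\theta^*$ denotes a minimizer. Vector norms are Euclidean, and $\log$ is the natural logarithm.

In round $t\in[T]$, the server broadcasts a vector $x_t\in\R^p$ and receives
\[
\tilde g_{i,t}=\nabla L_i\big(x_t+v_t^{(i)}\big)+\varepsilon_{i,t}+w_t^{(i)},\qquad i\in[m].
\]
We call $\tilde g_t=\frac1m\sum_i\tilde g_{i,t}$ the \emph{mean report}. The noise vectors $v_t^{(i)}$ and $w_t^{(i)}$ are independent of each other and of the past. Except in Section~\ref{sec:general}, they have law $\cN(0,\sigma^2I_p)$ with $\sigma>0$. The server knows $\Theta$, $M$, $\sigma$ and $T$.

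\subsection{Corrupted Gradients}

As in~\cite{WT}, the corruptions satisfy
\begin{equation}\label{eq:budget}
\sum_{t=1}^Tc_t^2\le C^2,\qquad c_t=\Big\|\sum_{i=1}^m\varepsilon_{i,t}\Big\|.
\end{equation}
We require \eqref{eq:budget} on every sample path. The adversary may randomize, and $\varepsilon_{i,t}$ may depend on the losses and on everything drawn up to and including round $t$. This covers both the deterministic sequences in the formulation of~\cite{WT} and the gradient-dependent attacks in its experiments.

The \emph{minimax gap} is
\[
\cE=\inf_{\text{server}}\ \sup_{\text{losses, adversary}}\E[L(\hat\theta)-L(\theta^*)].
\]
The infimum is over all randomized rules for choosing the broadcasts and the output $\hat\theta\in\Theta$ from the individual reports.

\subsection{Preliminaries}

Let $Z\sim\cN(0,I_p)$. For a polynomial $f$ on $\R^p$, write $\|f\|_{L^r}=(\E|f(Z)|^r)^{1/r}$. Let $f^{[j]}$ be its orthogonal projection in $L^2$ onto the span of the Hermite polynomials of total degree $j$. We use three classical results.

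\begin{proposition}[{\cite[Chs.~9 and 11]{OD}}]\label{prop:hermite}
If $f$ has degree at most $d$, then $\|f\|_{L^4}\le3^{d/2}\|f\|_{L^2}$. If $u$ and $Z$ are jointly Gaussian standard vectors with cross-covariance $\rho I_p$, then $\E[f^{[j]}(u)\mid Z]=\rho^jf^{[j]}(Z)$.
\end{proposition}

\begin{proposition}[{\cite[Sec.~5.1]{Szego}}]\label{prop:laguerre}
For $\alpha>-1$, define the Laguerre polynomials by
\[
\sum_{j\ge0}P_j^{(\alpha)}(y)x^j=(1-x)^{-\alpha-1}e^{-xy/(1-x)}.
\]
They are orthogonal under the Gamma law with shape $\alpha+1$ and unit scale. Their squared norms are $(\alpha+1)_j/j!$, where $(\cdot)_j$ is the rising factorial.
\end{proposition}

The dual of a full-rank lattice $\Lambda$ is $\Lambda^*=\{\omega:\langle\omega,x\rangle\in\mathbb Z\text{ for all }x\in\Lambda\}$. For $p\ge2$, the lattices of determinant one carry a unique $\mathrm{SL}_p(\R)$-invariant probability measure. By uniqueness, it is preserved by duality.

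\begin{proposition}[Siegel~\cite{Siegel}]\label{prop:siegel}
Under this measure, the expected number of nonzero lattice points in a ball equals the volume of the ball.
\end{proposition}

\section{Removing the Noise Floor}\label{sec:upper}

In this section we present Dithered Accelerated Distributed Gradient Descent (DADGD). The server adds a known Gaussian dither to its broadcast and weights the reply by a polynomial in the dither. The weight can be negative. It is chosen so that its average over the channel is a square. The server therefore optimizes a convolution of $L$ with a probability density, which is still convex and can be made very close to $L$.

\subsection{The DADGD Algorithm}

Fix an integer \emph{order} $k\ge0$ and a dither size $\tau\in(0,\sigma]$. Put
\[
s=\sqrt{\sigma^2+\tau^2},\qquad\rho=\tau/s,\qquad A_k=(3/\rho)^{4k}.
\]
Except in Corollary~\ref{cor:inside}, we take $\tau=\sigma$, so that $A_k=324^k$. Let $q_k(z)$ be $P_k^{(p/2+1)}(\|z\|^2/2)$, rescaled so that $\|q_k\|_{L^2}=1$. Define
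\[
W_k=\sum_{j=0}^{4k}\rho^{-j}(q_k^2)^{[j]}.
\]
By rotation invariance, $W_k(u)$ is a polynomial of degree $2k$ in $\|u\|^2$.

A \emph{probe of order $k$} at $\theta\in\Theta$ takes two rounds. The server broadcasts $\theta$ and receives a mean report $\tilde g'$. It then draws a fresh $u\sim\cN(0,I_p)$, broadcasts $\theta+\tau u$, and receives a mean report $\tilde g''$. The probe returns
\[
\hat g=(1-W_k(u))\,\tilde g'+W_k(u)\,\tilde g''.
\]
The first report is a control variate that removes any dependence on the size of $\nabla L$. The dither adds at most $p\sigma^2$ to the expected energy of a broadcast, for every $k$ and $T$. Algorithm~\ref{alg:base} feeds the probes to an accelerated method, with $\Pi_\Theta$ denoting Euclidean projection.

\begin{algorithm}[ht]
\caption{DADGD of order $k$ with $N$ iterations ($2N$ rounds)}\label{alg:base}
\begin{algorithmic}[1]
\STATE Choose $z_0=\hat\theta_0\in\Theta$ and set $\eta=\min\{1/(4M),\,R/(3A_k\nu N^{3/2})\}$.
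\STATE For $j\ge0$, put $\eta_j=\eta j$ and $H_j=\eta j(j+1)/2$.
\FOR{$j=1,\dots,N$}
\STATE $\theta_j=(H_{j-1}\hat\theta_{j-1}+\eta_jz_{j-1})/H_j$.
\STATE Obtain $\hat g_j$ from a probe of order $k$ at $\theta_j$.
\STATE $z_j=\Pi_\Theta(z_{j-1}-\eta_j\hat g_j)$.
\STATE $\hat\theta_j=(H_{j-1}\hat\theta_{j-1}+\eta_jz_j)/H_j$.
\ENDFOR
\STATE \textbf{Output:} $\hat\theta_N$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

Define
\[
F_k(\theta)=\E\big[q_k(Z)^2L(\theta+sZ)\big],\qquad
b_k=M\sigma^2\,\frac{p(p+4)}{p+4+4k}.
\]
The first lemma, proved in Appendix~\ref{app:kernel}, shows that $F_k$ is a good surrogate for $L$.

\begin{lemma}\label{lem:kernel}
The function $F_k$ is convex and $M$-smooth, and $0\le F_k-L\le b_k$ on $\R^p$.
\end{lemma}

The second lemma, proved in Appendix~\ref{app:probe}, shows that a probe estimates $\nabla F_k$. The amplification factor $A_k$ does not depend on the dimension.

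\begin{lemma}\label{lem:probe}
Consider $N$ consecutive probes of order $k$ at adaptively chosen points $\theta_j$. Their outputs can be written as $\hat g_j=\nabla F_k(\theta_j)+\xi_j+e_j$ with the following properties. Conditionally on the history before probe $j$, the vector $\xi_j$ has mean zero and second moment at most $9A_k^2\nu^2$. Moreover,
\[
\E\sum_{j=1}^N\|e_j\|\le\sqrt{2N}\,A_k\,\frac Cm .
\]
\end{lemma}

These lemmas give the following guarantee, proved in Appendix~\ref{app:base}.

\begin{theorem}\label{thm:base}
For all $k\ge0$ and $N\ge1$, Algorithm~\ref{alg:base} satisfies
\[
\E[L(\hat\theta_N)-L(\theta^*)]\le\frac{4MR^2}{N^2}+\frac{6A_kR}{\sqrt N}\Big(\nu+\frac Cm\Big)+b_k.
\]
\end{theorem}

The floor in \eqref{eq:WT}, of order $R\nu$, now appears divided by $\sqrt N$. The remaining bias $b_k$ tends to zero as $k$ grows.

RDGD only broadcasts points of $\Theta$, whereas a dithered point may lie outside. The floor can also be removed under that restriction, by using a smaller dither. The proof is again in Appendix~\ref{app:base}.

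\begin{corollary}\label{cor:inside}
Suppose that $\Theta$ has nonempty interior, $L$ is $K$-Lipschitz on $\Theta$, and $C=O(T^\alpha)$ for a given $\alpha\in[0,1/2)$. With all other parameters fixed, a server whose broadcasts all lie in $\Theta$ can achieve expected gap $O(\log\log T/\log T)$.
\end{corollary}

\section{Adapting to an Unknown Corruption Budget}\label{sec:adapt}

A higher order reduces the bias but amplifies the corruption, so the best $k$ depends on $C$. Algorithm~\ref{alg:select} avoids this dependence. It computes a candidate at each order and examines the candidates from the highest order down. Each candidate challenges the incumbent using probes of its own order. Thus a mistake at an unreliable high order is corrected at a reliable lower one.

\begin{algorithm}[ht]
\caption{DADGD-Select}\label{alg:select}
\begin{algorithmic}[1]
\STATE Set $J=\lfloor\log_2T\rfloor-3$ if $Tp\sigma^2\ge R^2$, and $J=0$ otherwise. Put $N_l=\lfloor T/2^{l+3}\rfloor$.
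\STATE \textbf{Stage 1:} For $l=0,\dots,J$, let $y_l$ be the output of Algorithm~\ref{alg:base} with order $l$ and $N_l$ iterations.
\STATE \textbf{Stage 2:} Set $\bar y_J=y_J$.
\FOR{$l=J-1,\dots,0$}
\STATE Put $d_l=\bar y_{l+1}-y_l$. For $j\in[N_l]$, obtain $\hat g_j$ from a probe of order $l$ at $y_l+jd_l/N_l$.
\STATE Compute $D_l=N_l^{-1}\sum_j\langle\hat g_j,d_l\rangle$.
\STATE Set $\bar y_l=y_l$ if $D_l>b_l$, and $\bar y_l=\bar y_{l+1}$ otherwise.
\ENDFOR
\STATE \textbf{Output:} $\hat\theta=\bar y_0$.
\end{algorithmic}
\end{algorithm}

The algorithm uses at most $\sum_l4N_l\le T$ rounds. The next two statements are proved in Appendix~\ref{app:adapt}.

\begin{theorem}\label{thm:adapt}
Let $T\ge8$. For every $C\ge0$ and every integer $0\le k\le\log_2T-3$, Algorithm~\ref{alg:select} satisfies
\[
\E[L(\hat\theta)-L(\theta^*)]\le\frac{1024MR^2}{T^2}+120\cdot459^k\,\frac{R(\nu+C/m)}{\sqrt T}+3b_k.
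\]
\end{theorem}

To optimize over $k$, put
\[
\Gamma=2+\frac{R\nu}{Mp\sigma^2}=2+\Big(1+\frac1M\Big)\frac{R}{\sqrt p\,\sigma}.
\]

\begin{corollary}\label{cor:rate}
If $n\ge\Gamma^4$, the expected gap of Algorithm~\ref{alg:select} is $\lesssim Mp^2\sigma^2/(p+\log n)$.
\end{corollary}

\section{Lower Bounds and the Minimax Rate}\label{sec:lower}

Our hard losses are quadratics plus a periodic array of wells of radius $2r$. Translating the array moves the minimizer by order $r$. To detect the translation, the server needs information about the downlink noise modulo the period lattice. The next lemma, proved in Appendix~\ref{app:lattice}, shows that there is almost none. Its second part will be used in Section~\ref{sec:general} and concerns the density
\begin{equation}\label{eq:band}
f_\sigma(x)=\frac3{2\pi\sigma}\Big(\frac{\sin(x/\sigma)}{x/\sigma}\Big)^4,
\end{equation}
which has mean zero and variance $3\sigma^2/4$.

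\begin{lemma}\label{lem:lattice}
For every $r>0$ there is a lattice $\Lambda\subset\R^p$ with minimum distance at least $4r$ and the following properties. Let $v,v'$ be independent and identically distributed, let $\beta\in(0,1]$, and put $S=\beta v+v'$.
\begin{enumerate}
\item[(a)] Suppose $v\sim\cN(0,\sigma^2I_p)$, $\delta\in(0,1)$, and
\[
r\le r(\delta):=\frac{p\sigma}{56\sqrt{p+\log(1/\delta)}}.
\]
Then, given $S$, the law of $v\bmod\Lambda$ is within total variation distance $\delta$ of the uniform law on $\R^p/\Lambda$.
\item[(b)] Suppose $v$ has independent coordinates with density $f_\sigma$, and $r\le\sqrt p\,\sigma/128$. Then $v\bmod\Lambda$ is uniform and independent of $S$.
\end{enumerate}
\end{lemma}

The proof uses a lattice that is a good packing and whose dual is also a good packing. A cubic lattice with wells of the same shape would lose the factor $p^2$ in the following theorem, which is proved in Appendix~\ref{app:lower}.

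\begin{theorem}\label{thm:lower}
For Gaussian channels, the following hold.
\begin{enumerate}
\item[(a)] If $m\ge2$ and $n\ge1$, then
\[
\cE\gtrsim M\min\Big\{R^2,\frac{p^2\sigma^2}{p+\log(mn)}\Big\}.
\]
\item[(b)] For every $m\ge1$, even if all $\varepsilon_{i,t}$ are zero,
\[
\cE\gtrsim\min\{M,2\}\,\min\Big\{R^2,\frac{p^2\sigma^2}{p+\log(mT)}\Big\}.
\]
\end{enumerate}
Both bounds hold even for losses that are $MR$-Lipschitz on $\Theta$ and strongly convex with condition number at most $3$.
\end{theorem}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $m\ge2$, $n\ge\max\{m,\Gamma^4\}$ and $p^2\sigma^2\le R^2(p+\log n)$. For Gaussian channels,
\[
\cE\asymp\frac{Mp^2\sigma^2}{p+\log n}.
\]
Algorithm~\ref{alg:select} attains this rate without knowing $C$.
\end{theorem}
\begin{IEEEproof}
Combine Corollary~\ref{cor:rate} with Theorem~\ref{thm:lower}(a), using $\log(mn)\le2\log n$.
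\end{IEEEproof}

The last hypothesis holds whenever $\sqrt p\,\sigma\le R$, and in any case for large $n$. We note three consequences.

First, there is a transition at $\log n\asymp p$. The gap stays at order $Mp\sigma^2$ until the effective horizon is exponential in the dimension. It then decays as $Mp^2\sigma^2/\log n$. Strong convexity does not improve this.

Second, consider the budgets $C=mT^\alpha$ with $0<\alpha<1/2$ studied in~\cite{WT}. Here $\log n\sim(1-2\alpha)\log T$, so the gap is asymptotically of order
\[
\frac{Mp^2\sigma^2}{(1-2\alpha)\log T}.
\]
The lower bound in Theorem~\ref{thm:lower}(a) uses an adaptive adversary. By part (b), the decay $1/\log T$ is also optimal against deterministic corruptions.

Third, suppose $C=m\epsilon\sqrt T$ for a small constant $\epsilon$. Then $n\to(\nu/\epsilon)^2$ as $T\to\infty$, and the limiting gap is of order
\[
\frac{Mp^2\sigma^2}{p+\log(\nu/\epsilon)}.
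\]
As $\epsilon\to0$, this is much larger than the corruption term $R_\Theta\epsilon$ in \eqref{eq:WT}. Hence no algorithm can keep that linear term, against adaptive adversaries, while also removing the floor.

\section{General Channel Noise}\label{sec:general}

We now assume only the moment conditions of~\cite{WT}: in round $t$, each noise vector has i.i.d.\ zero-mean coordinates of variance $\sigma_t^2\le\sigma^2$. Recall that RDGD starts at $\theta_1=\theta_0$, broadcasts $\theta_t$, and sets
\[
\theta_{t+1}=\arg\min_{u\in\Theta}h_t(u),\qquad
h_t(u)=\eta\sum_{j=1}^t\langle\tilde g_j,u-\theta_j\rangle+D_\psi(u,\theta_0).
\]
It uses $\eta=T^{-1/2}$ and outputs $\hat\theta_T=\frac1T\sum_t\theta_t$. The following theorem is proved in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item[(a)] If $\|\nabla L\|\le K$ on $\Theta$, then RDGD satisfies
\[
\E[L(\hat\theta_T)-L(\theta^*)]\le\frac1{\sqrt T}\Big(D_\psi(\theta^*,\theta_0)+\frac{(K+\nu)^2}{2\mu}+\frac{R_\Theta C}m\Big)
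+M\min\Big\{\frac{p\sigma^2}2,\sqrt p\,\sigma R_\Theta\Big\}.
\]
\item[(b)] Suppose every noise coordinate has the density \eqref{eq:band}, and the server knows this. For all $m\ge2$, $T\ge1$ and $C\ge0$,
\[
\cE\gtrsim M\min\{R^2,p\sigma^2\}.
\]
With $\min\{M,2\}$ in place of $M$, this holds for every $m\ge1$ even if all $\varepsilon_{i,t}$ are zero. The hard losses satisfy $\|\nabla L_i\|\le MR$ on $\Theta$.
\end{enumerate}
\end{theorem}

Thus, for $m\ge2$, $\sqrt p\,\sigma\le R$ and $K\ge MR$, the best floor that follows from moment conditions is of order $Mp\sigma^2$.

\section{Conclusion}\label{sec:conclusion}

We determined the minimax gap of corruption-tolerant distributed gradient descent over Gaussian channels, up to universal constants, for effective horizons above an explicit threshold. The noise floor of~\cite{WT} can be removed, but only at a logarithmic rate. Our numerical constants are large and have not been optimized, and we make no claim about practical performance.

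Several questions remain. We do not know whether the factor $\log\log T$ in Corollary~\ref{cor:inside} is necessary, or whether the optimal rate is attainable with $\sigma$ unknown. The dependence on $C$ may also be milder if the adversary is deterministic or is charged $\sum_i\|\varepsilon_{i,t}\|$ per round.

\appendices

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
\begin{IEEEproof}
Put $a=p/2$, $P=P_k^{(a+1)}$ and $Y=\|Z\|^2/2$, which is Gamma with shape $a$. The generating function in Proposition~\ref{prop:laguerre} gives
\[
P=\sum_{j=0}^kP_j^{(a)}=\sum_{j=0}^k(k-j+1)P_j^{(a-1)}.
\]
Multiplying the density of $Y$ by $y/a$ gives the Gamma density with shape $a+1$. The first expansion and orthogonality therefore yield
\[
\E[YP(Y)^2]=a\sum_{j=0}^k\frac{(a+1)_j}{j!}=a\,\frac{(a+2)_k}{k!}.
\]
Write $[x^k]$ for the coefficient of $x^k$. The second expansion and the identity $\sum_{j\ge0}(j+1)^2x^j=(1+x)/(1-x)^3$ yield
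\[
\E[P(Y)^2]=\sum_{j=0}^k(k-j+1)^2\frac{(a)_j}{j!}
=[x^k]\frac{1+x}{(1-x)^{a+3}}
=\frac{(a+2)_k}{k!}\cdot\frac{a+2+2k}{a+2}.
\]
Taking the ratio,
\begin{equation}\label{eq:moment}
\E[\|Z\|^2q_k(Z)^2]=\frac{2a(a+2)}{a+2+2k}=\frac{p(p+4)}{p+4+4k}.
\end{equation}

Since $q_k^2\ge0$ and $\E q_k(Z)^2=1$, the function $F_k$ is an average of translates of $L$. It is therefore convex and $M$-smooth. Also,
\[
0\le L(\theta+sZ)-L(\theta)-s\langle\nabla L(\theta),Z\rangle\le\tfrac12Ms^2\|Z\|^2.
\]
Multiply by $q_k(Z)^2$ and take expectations. The linear term vanishes because $q_k$ is even. The claim follows from \eqref{eq:moment} and $s^2\le2\sigma^2$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}
\begin{IEEEproof}
The polynomials $q_k$ and $W_k$ have degrees $2k$ and $4k$. By Proposition~\ref{prop:hermite} and orthogonality of the Hermite components,
\[
\|W_k\|_{L^4}\le3^{2k}\|W_k\|_{L^2}\le3^{2k}\rho^{-4k}\|q_k^2\|_{L^2}
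=3^{2k}\rho^{-4k}\|q_k\|_{L^4}^2\le A_k.
\]

Fix one probe at $\theta$, condition on the history before it, and write $W=W_k(u)$. Then $\E W=\E q_k(Z)^2=1$. Use one prime for the first round and two for the second. The mean reports are
\[
\tilde g'=\nabla L(\theta)+\zeta'+\bar\varepsilon',\qquad
\tilde g''=\nabla L(\theta)+\zeta''+\bar\varepsilon'',
\]
where $\bar\varepsilon'$ and $\bar\varepsilon''$ are the mean corruptions, and
\begin{align*}
\zeta'&=\frac1m\sum_i\big(\nabla L_i(\theta+v_i')-\nabla L_i(\theta)+w_i'\big),\\
\zeta''&=\frac1m\sum_i\big(\nabla L_i(\theta+sZ_i)-\nabla L_i(\theta)+w_i''\big),\qquad Z_i=\frac{\tau u+v_i''}s.
\end{align*}
Each $Z_i$ is standard Gaussian and has cross-covariance $\rho I_p$ with $u$. Hence $\E[W\mid Z_i]=q_k(Z_i)^2$, and
\[
\E[W\zeta'']=\nabla F_k(\theta)-\nabla L(\theta).
\]
Differentiation under the expectation is valid because $\nabla L$ grows at most linearly. Since $W$ is independent of $\zeta'$, we also have $\E[(1-W)\zeta']=0$.

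Let $\xi$ be $(1-W)\zeta'+W\zeta''$ minus its mean, and let $e=(1-W)\bar\varepsilon'+W\bar\varepsilon''$. Then $\hat g=\nabla F_k(\theta)+\xi+e$. Smoothness and Minkowski's inequality give
\[
(\E\|\zeta'\|^2)^{1/2}\le\nu,\qquad
(\E\|\zeta''\|^4)^{1/4}\le(Ms+\sigma)(p(p+2))^{1/4}\le\sqrt2\cdot3^{1/4}\nu\le2\nu.
\]
Moreover, $\E(1-W)^2=\E W^2-1\le A_k^2$. Using independence for the first product and H\"older's inequality for the second, we obtain $(\E\|\xi\|^2)^{1/2}\le3A_k\nu$.

Finally, let $u_j$ be the dither of probe $j$. On every sample path, \eqref{eq:budget} and the Cauchy--Schwarz inequality give
\[
\sum_{j=1}^N\|e_j\|\le\frac Cm\Big(\sum_{j=1}^N\big[(1-W_k(u_j))^2+W_k(u_j)^2\big]\Big)^{1/2}.
\]
By Jensen's inequality, the right side has expectation at most $\sqrt{2N}A_kC/m$. This holds even if the adversary sees the dithers.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:base} and Corollary~\ref{cor:inside}}\label{app:base}
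\begin{IEEEproof}[Proof of Theorem~\ref{thm:base}]
We follow the analysis in~\cite{Lan} and keep the corruption separate. Write $F=F_k$, $G_j=F(\hat\theta_j)-F(\theta^*)$ and $\Delta_j=z_j-z_{j-1}$. We have
\[
\hat\theta_j-\theta_j=\frac{\eta_j}{H_j}\Delta_j,\qquad\frac{M\eta_j^2}{2H_j}\le M\eta\le\frac14.
\]
Smoothness and convexity, respectively, give
\begin{align*}
H_jF(\hat\theta_j)&\le H_jF(\theta_j)+\eta_j\langle\nabla F(\theta_j),\Delta_j\rangle+\tfrac14\|\Delta_j\|^2,\\
H_jF(\theta_j)&\le H_{j-1}F(\hat\theta_{j-1})+\eta_jF(\theta^*)+\eta_j\langle\nabla F(\theta_j),z_{j-1}-\theta^*\rangle.
\end{align*}
Consequently,
\begin{equation}\label{eq:step}
H_jG_j-H_{j-1}G_{j-1}\le\eta_j\langle\nabla F(\theta_j),z_j-\theta^*\rangle+\tfrac14\|\Delta_j\|^2.
\end{equation}
Substitute $\nabla F(\theta_j)=\hat g_j-\xi_j-e_j$. The optimality condition for the projection, Young's inequality and the diameter bound give
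\begin{align*}
\eta_j\langle\hat g_j,z_j-\theta^*\rangle&\le\tfrac12\|z_{j-1}-\theta^*\|^2-\tfrac12\|z_j-\theta^*\|^2-\tfrac12\|\Delta_j\|^2,\\
-\eta_j\langle\xi_j,z_j-\theta^*\rangle&\le-\eta_j\langle\xi_j,z_{j-1}-\theta^*\rangle+\eta_j^2\|\xi_j\|^2+\tfrac14\|\Delta_j\|^2,\\
-\eta_j\langle e_j,z_j-\theta^*\rangle&\le\eta_jR\|e_j\|.
\end{align*}
The terms in $\|\Delta_j\|^2$ cancel, and $\langle\xi_j,z_{j-1}-\theta^*\rangle$ has mean zero. Summing \eqref{eq:step} and applying Lemma~\ref{lem:probe},
\[
H_N\E G_N\le\frac{R^2}2+9A_k^2\nu^2\sum_{j=1}^N\eta_j^2+\eta_NR\sqrt{2N}A_k\frac Cm.
\]
Now $H_N\ge\eta N^2/2$ and $\sum_j\eta_j^2\le\eta NH_N$. Thus
\[
\E G_N\le\frac{R^2}{\eta N^2}+9\eta NA_k^2\nu^2+\frac{2\sqrt2A_kRC}{m\sqrt N}.
\]
By the choice of $\eta$, the first two terms sum to at most $4MR^2/N^2+6A_kR\nu/\sqrt N$. Lemma~\ref{lem:kernel} gives $L(\hat\theta_N)-L(\theta^*)\le G_N+b_k$, which completes the proof.
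\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:inside}]
Let $\Theta$ contain the ball of radius $r_0$ about $\theta_0$. For large $T$, put
\[
\gamma=\frac1{\log T},\qquad\Theta'=(1-\gamma)\Theta+\gamma\theta_0,\qquad
\tau=\frac{\gamma r_0}{\sqrt p+2\sqrt{\log T}}\le\sigma.
\]
Run Algorithm~\ref{alg:base} on $\Theta'$ with $N=\lfloor T/2\rfloor$. If a broadcast would leave $\Theta$, stop and output $\theta_0$.

Every ball of radius $\gamma r_0$ centered in $\Theta'$ lies in $\Theta$. Gaussian concentration gives $\Pr(\|u\|>\sqrt p+2\sqrt{\log T})\le T^{-2}$. Stopping therefore adds at most $KR/T$ to the expected gap. Replacing $\Theta$ by $\Theta'$ adds at most $\gamma KR$.

Take the largest $k$ with $A_k\le T^{(1-2\alpha)/4}$. Since $\log(3/\rho)=O(\log\log T)$, we have $b_k=O(\log\log T/\log T)$. The other terms in Theorem~\ref{thm:base} are $O(T^{-(1-2\alpha)/4})$.
\end{IEEEproof}

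\section{Proofs of Theorem~\ref{thm:adapt} and Corollary~\ref{cor:rate}}\label{app:adapt}

Throughout this appendix, $Q=R(\nu+C/m)/\sqrt T=R\nu/\sqrt n$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:adapt}]
For $l\le J$ we have $N_l\ge T/2^{l+4}$. Since $324\sqrt2<459$,
\begin{equation}\label{eq:level}
\frac{A_lR}{\sqrt{N_l}}\Big(\nu+\frac Cm\Big)\le4\cdot459^lQ.
\end{equation}
If $Tp\sigma^2<R^2$, the output is $y_0$, and $b_0=Mp\sigma^2\le Q$. Theorem~\ref{thm:base} then bounds the gap by $1024MR^2/T^2+25Q$, which proves the claim for every $k$.

Suppose now that $Tp\sigma^2\ge R^2$. Then $k\le J$ and $MR^2/T\le Q$, so $MR^2/N_l\le16\cdot2^lQ$. Theorem~\ref{thm:base} and \eqref{eq:level} give
\begin{equation}\label{eq:candidate}
\E[L(y_k)-L(\theta^*)]\le88\cdot459^kQ+b_k.
\end{equation}

For $l<J$, let $E_l=|D_l-F_l(\bar y_{l+1})+F_l(y_l)|$, and put $E_J=0$. The function $x\mapsto\langle\nabla F_l(y_l+xd_l),d_l\rangle$ is $MR^2$-Lipschitz, and its integral over $[0,1]$ is $F_l(\bar y_{l+1})-F_l(y_l)$. Its Riemann sum with $N_l$ points has error at most $MR^2/N_l$. The vector $d_l$ is fixed before these probes begin, so the terms $\langle\xi_j,d_l\rangle$ are martingale differences. Lemma~\ref{lem:probe} and \eqref{eq:level} therefore give
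\begin{equation}\label{eq:compare}
\E E_l\le\frac{MR^2}{N_l}+\frac{3A_lR\nu}{\sqrt{N_l}}+\frac{\sqrt2A_lRC}{m\sqrt{N_l}}\le28\cdot459^lQ.
\end{equation}

Since $0\le F_l-L\le b_l$, we have
\[
|D_l-L(\bar y_{l+1})+L(y_l)|\le b_l+E_l.
\]
If $D_l>b_l$, this implies $L(y_l)\le L(\bar y_{l+1})+E_l$. Otherwise it implies $L(\bar y_{l+1})\le L(y_l)+2b_l+E_l$. In either case, the selected point satisfies both
\[
L(\bar y_l)\le L(\bar y_{l+1})+E_l
\qquad\text{and}\qquad
L(\bar y_l)\le L(y_l)+2b_l+E_l.
\]
The second inequality also holds for $l=J$. Use it at $l=k$, and use the first at every $l<k$, to obtain
\[
L(\bar y_0)\le L(y_k)+2b_k+\sum_{l=0}^kE_l.
\]
By \eqref{eq:compare}, the sum has expectation at most $29\cdot459^kQ$. Combining this with \eqref{eq:candidate} proves the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:rate}]
Take $k=\lfloor(\log n)/50\rfloor$. This is admissible because $T\ge n\ge16$. It gives
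\[
459^k\le n^{1/8},\qquad b_k\le\frac{63Mp^2\sigma^2}{p+\log n}.
\]
By the definition of $\Gamma$, we have $Q\le Mp\sigma^2\Gamma/\sqrt n$ and $R^2\le p\sigma^2\Gamma^2$. Since $\Gamma\le n^{1/4}$, both $459^kQ$ and $MR^2/T^2$ are at most
\[
Mp\sigma^2n^{-1/8}\le\frac{8Mp\sigma^2}{1+\log n}\le\frac{8Mp^2\sigma^2}{p+\log n}.
\]
The claim follows from Theorem~\ref{thm:adapt}.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:lattice}}\label{app:lattice}
\begin{IEEEproof}
The ball of radius $\sqrt p/5$ about the origin has volume at most $(2\pi e/25)^{p/2}<1$. For $p\ge2$, count the nonzero points in this ball of a random lattice of determinant one, and add the same count for its dual. By Proposition~\ref{prop:siegel}, the total has mean less than $2$. It is an even integer, so it is zero for some lattice. For $p=1$, the lattice $\mathbb Z$ has this property. Scale by $20r/\sqrt p$ to obtain $\Lambda$. Its minimum distance is at least $4r$, and that of $\Lambda^*$ is at least
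\[
\lambda=\frac p{100r}.
\]

\emph{Part (a).} Given $S$, the vector $v$ is Gaussian with covariance $\varsigma^2I_p$, where $\varsigma^2=\sigma^2/(1+\beta^2)\ge\sigma^2/2$. Consider the density of $v\bmod\Lambda$ relative to the uniform law. Its Fourier coefficient at $\omega\in\Lambda^*$ has modulus $e^{-2\pi^2\varsigma^2\|\omega\|^2}$. The density therefore differs from $1$ by at most
\[
\Sigma=\sum_{\omega\in\Lambda^*\setminus\{0\}}e^{-\pi^2\sigma^2\|\omega\|^2}.
\]
Open balls of radius $\lambda/2$ about the points of $\Lambda^*$ are disjoint. Comparing volumes, for $j\ge1$ the shell $j\lambda\le\|\omega\|<(j+1)\lambda$ contains at most $(2j+3)^p\le5^{jp}$ of these points. The hypothesis on $r$ gives $\pi^2\sigma^2\lambda^2\ge3(p+\log(1/\delta))$. Using $j^2\ge j$ and $5e^{-3}<1/4$,
\[
\Sigma\le\sum_{j\ge1}\big(5^pe^{-\pi^2\sigma^2\lambda^2}\big)^j\le\sum_{j\ge1}(\delta/4)^j\le\delta.
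\]

\emph{Part (b).} The Fourier transform of $f_\sigma$ is proportional to the fourfold convolution of the indicator of $[-1/\sigma,1/\sigma]$. Thus the characteristic function $\chi$ of $v$ vanishes outside the ball of radius $4\sqrt p/\sigma$. For nonzero $\omega\in\Lambda^*$, the hypothesis gives $2\pi\|\omega\|\ge2\pi\lambda>8\sqrt p/\sigma$. Hence, for every $\zeta\in\R^p$,
\[
\E\,e^{2\pi\mathrm i\langle\omega,v\rangle+\mathrm i\langle\zeta,S\rangle}=\chi(2\pi\omega+\beta\zeta)\,\chi(\zeta)=0.
\]
The claim follows from uniqueness of Fourier transforms on $(\R^p/\Lambda)\times\R^p$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{IEEEproof}
Choose the parameters as follows:
\[
\begin{array}{llll}
\text{(a)}&M_0=M,&h=\lfloor m/2\rfloor,&\delta=1/(8mn);\\
\text{(b)}&M_0=\min\{M,2\},&h=m,&\delta=1/(4mT).
\end{array}
\]
Put $r=\min\{R,r(\delta)\}$, so that $r\le\sqrt p\,\sigma$. Take $\Lambda$ from Lemma~\ref{lem:lattice}.

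\emph{Step 1: Two instances.} Define
\[
\phi_0(x)=\begin{cases}
\frac12\|x\|^2-r^2,&\|x\|\le r,\\
-\frac12(2r-\|x\|)^2,&r<\|x\|\le2r,\\
0,&\|x\|>2r,
\end{cases}
\qquad\phi(x)=\sum_{\ell\in\Lambda}\phi_0(x-\ell).
\]
The gradient of $\phi_0$ is continuous and has norm at most $r$. Its Hessian is $I_p$ in the inner ball. In the annulus, the radial eigenvalue is $-1$ and the tangential eigenvalues are $2r/\|x\|-1\in[0,1]$. The supports of the translates have disjoint interiors. Thus $\phi$ is $\Lambda$-periodic, $\nabla\phi$ is $1$-Lipschitz, and $\|\nabla\phi\|\le r$.

Place the origin at the midpoint of a diameter of $\Theta$, and let $a$ be a vector of length $r$ along that diameter. Set
\[
L_i^\pm(\theta)=\frac{M_0}4\Big(\|\theta\|^2+\mathbf 1\{i\le h\}\,\phi(\theta\mp a)\Big).
\]
These losses are $M_0/4$-strongly convex and $3M_0/4$-smooth. On $\Theta$, their gradients have norm at most $M_0(2R+r)/4\le MR$.

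Let $\gamma=h/m\in[1/3,1]$. The gradient of the average loss $L^\pm$ vanishes at
\[
\theta^\pm=\pm\frac\gamma{2+\gamma}\,a,
\]
because $\theta^\pm\mp a$ lies in the inner ball. Since $r/7\le\|\theta^\pm\|\le r/3$, both points lie in $\Theta$. By strong convexity, every $\theta$ satisfies
\[
\big[L^+(\theta)-L^+(\theta^+)\big]+\big[L^-(\theta)-L^-(\theta^-)\big]
\ge\frac{M_0}8\big(\|\theta-\theta^+\|^2+\|\theta-\theta^-\|^2\big)\ge\frac{M_0r^2}{196}.
\]

Fix a server strategy. We show below that, under either sign, the law of its transcript is within total variation distance $1/4$ of a law that does not depend on the sign. The two laws of $\hat\theta$ then have a common part of mass at least $1/2$. Integrating the last display over that common part gives
\begin{equation}\label{eq:lecam}
\cE\ge\frac{M_0r^2}{784}.
\end{equation}
This proves both assertions, by the choice of $r$.

In a round with broadcast $x$, we drop the time index and write $X_i=(x+v^{(i)}\mp a)\bmod\Lambda$.

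\emph{Step 2: No corruption, part (b).} The report from worker $i$ is
\[
\frac{M_0}2x+S_i+\frac{M_0}4\nabla\phi(X_i),\qquad S_i=\frac{M_0}2v^{(i)}+w^{(i)}.
\]
Apply Lemma~\ref{lem:lattice} with $\beta=M_0/2$. For every $x$, replacing all the $X_i$ by independent uniform points changes the joint law of the reports by at most $m\delta$ in total variation. The resulting law does not depend on the sign. Coupling round by round, the law of the transcript changes by at most $Tm\delta\le1/4$.

\emph{Step 3: The adversary, part (a).} We first describe a strategy that ignores the budget. Condition on the past, on the sums $S_i=v^{(i)}+v^{(h+i)}$ for $i\le h$, and on $v^{(m)}$ if $m$ is odd. Then $X_1,\dots,X_h$ are independent. By Lemma~\ref{lem:lattice} with $\beta=1$, each is within $\delta$ of uniform.

The adversary sees the downlink noises. Using independent maximal couplings, it draws $U_1,\dots,U_h$ that are conditionally independent and uniform, with $\Pr(U_i\ne X_i)\le\delta$. It chooses the corruptions so that every worker transmits
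\[
\bar g=\frac M2x+\frac M{2m}\sum_{i=1}^mv^{(i)}+\frac M{4m}\sum_{i=1}^h\nabla\phi(U_i).
\]
The sum $\sum_iv^{(i)}$ is a function of the conditioning variables, so the $U_i$ are independent of it. The law of $\bar g$ given the past thus depends only on $x$. Hence the law of the transcript does not depend on the sign.

Let $B_t$ be the number of indices with $U_i\ne X_i$ in round $t$. Then $B_t\le h$ and $\E B_t\le h\delta$, so $\E B_t^2\le h^2\delta$. The cost of the round is
\[
c_t=\frac M4\Big\|\sum_{i=1}^h\big(\nabla\phi(U_i)-\nabla\phi(X_i)\big)\Big\|\le\frac{Mr}2B_t\le\frac\nu2B_t.
\]
If $C\le m\nu$, then $T\le4n$ by \eqref{eq:n}, and
\[
\Pr\Big(\sum_tc_t^2>C^2\Big)\le\sum_t\Pr(B_t>0)\le Th\delta\le2mn\delta\le\frac14.
\]
If $C>m\nu$, then $T\le4nC^2/(m\nu)^2$, and Markov's inequality gives
\[
\Pr\Big(\sum_tc_t^2>C^2\Big)\le\frac{T\nu^2h^2\delta}{4C^2}\le\frac{n\delta}4\le\frac14.
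\]
The actual adversary follows this strategy until the first round in which it would exceed the budget. From that round on, it sets all corruptions to zero. It satisfies \eqref{eq:budget} on every path. Its transcript differs from that of the unconstrained strategy with probability at most $1/4$, as required.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
\begin{IEEEproof}
\emph{Part (a).} By~\cite[Lemma~1]{WT}, for $t\ge2$,
\[
h_t(\theta_{t+1})-h_{t-1}(\theta_t)\ge\eta\langle\tilde g_t,\theta_{t+1}-\theta_t\rangle+D_\psi(\theta_{t+1},\theta_t).
\]
For $t=1$ this is an equality, with $h_0(\theta_1)=0$. Summing and using $h_T(\theta_{T+1})\le h_T(\theta^*)$, we obtain
\[
\eta\sum_t\langle\tilde g_t,\theta_{t+1}-\theta^*\rangle\le D_\psi(\theta^*,\theta_0)-\frac\mu2\sum_t\|\theta_{t+1}-\theta_t\|^2.
\]
Let $g_t^\circ=\tilde g_t-\frac1m\sum_i\varepsilon_{i,t}$. Young's inequality and $\sum_tc_t\le\sqrt TC$ give
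\begin{equation}\label{eq:regret}
\sum_t\langle g_t^\circ,\theta_t-\theta^*\rangle\le\frac{D_\psi(\theta^*,\theta_0)}\eta+\frac\eta{2\mu}\sum_t\|g_t^\circ\|^2+\frac{R_\Theta\sqrt TC}m.
\end{equation}
By Minkowski's inequality, $\E\|g_t^\circ\|^2\le(K+\nu)^2$. Given the past, $g_t^\circ$ has mean $\nabla\Phi_t(\theta_t)$, where
\[
\Phi_t(\theta)=\frac1m\sum_i\E L_i\big(\theta+v_t^{(i)}\big).
\]
This function is convex and satisfies $0\le\Phi_t-L\le Mp\sigma^2/2$ and $\|\nabla\Phi_t-\nabla L\|\le M\sqrt p\,\sigma$. Use convexity of $\Phi_t$ with the first estimate, or convexity of $L$ with the second, to get
\[
L(\theta_t)-L(\theta^*)\le\langle\nabla\Phi_t(\theta_t),\theta_t-\theta^*\rangle+M\min\{p\sigma^2/2,\sqrt p\,\sigma R_\Theta\}.
\]
Average over $t$, take expectations, and apply \eqref{eq:regret} and Jensen's inequality.

\emph{Part (b).} Repeat Appendix~\ref{app:lower} with $r=\min\{R,\sqrt p\,\sigma/128\}$ and $\delta=0$. That argument uses Gaussianity only through Lemma~\ref{lem:lattice}(a), which we replace by Lemma~\ref{lem:lattice}(b). Now $B_t=0$ almost surely, so the adversary spends nothing and no condition on $n$ is needed. In both cases the two transcript laws coincide, and \eqref{eq:lecam} gives the result.
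\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{WT} S.~Wang and V.~Y.~F. Tan, ``A mirror descent-based algorithm for corruption-tolerant distributed gradient descent,'' arXiv:2407.14111, 2024.

\bibitem{Chang} F.-C. Chang, F.~Nabiei, P.-Y. Wu, A.~Cioba, S.~Vakili, and A.~Bernacchia, ``Gradient descent: Robustness to adversarial corruption,'' in \emph{NeurIPS Workshop on Optimization for Machine Learning}, 2022.

\bibitem{GV} M.~G\"osgens and B.~P.~G. Van Parys, ``Subgradient methods for nonsmooth convex functions with adversarial errors,'' arXiv:2510.03072, 2025.

\bibitem{ST} N.~Sangsiri and Y.~Tao, ``Distributed learning with adversarial gradient perturbations,'' arXiv:2605.03313, 2026.

\bibitem{WS} X.~Wei and C.~Shen, ``Federated learning over noisy channels: Convergence analysis and design examples,'' arXiv:2101.02198, 2021.

\bibitem{UH} A.~Upadhyay and A.~Hashemi, ``Improved convergence analysis and SNR control strategies for federated learning in the presence of noise,'' arXiv:2307.07406, 2023.

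\bibitem{DBW} J.~C. Duchi, P.~L. Bartlett, and M.~J. Wainwright, ``Randomized smoothing for stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~22, 2012.

\bibitem{Lan} G.~Lan, ``An optimal method for stochastic composite optimization,'' \emph{Math. Program.}, vol.~133, 2012.

\bibitem{CDO} M.~B. Cohen, J.~Diakonikolas, and L.~Orecchia, ``On acceleration with noise-corrupted gradients,'' in \emph{Proc. ICML}, 2018.

\bibitem{Ramdas} A.~Ramdas, B.~P\'oczos, A.~Singh, and L.~Wasserman, ``An analysis of active learning with uniform feature noise,'' in \emph{Proc. AISTATS}, 2014.

\bibitem{CH} R.~J. Carroll and P.~Hall, ``Optimal rates of convergence for deconvolving a density,'' \emph{J. Amer. Statist. Assoc.}, vol.~83, 1988.

\bibitem{Fan} J.~Fan, ``On the optimal rates of convergence for nonparametric deconvolution problems,'' \emph{Ann. Statist.}, vol.~19, 1991.

\bibitem{CS} J.~R. Cook and L.~A. Stefanski, ``Simulation-extrapolation estimation in parametric measurement error models,'' \emph{J. Amer. Statist. Assoc.}, vol.~89, 1994.

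\bibitem{Lasserre} J.~B. Lasserre, ``A new look at nonnegativity on closed sets and polynomial optimization,'' \emph{SIAM J. Optim.}, vol.~21, 2011.

\bibitem{Lepski} O.~V. Lepskii, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol.~35, 1991.

\bibitem{MR} D.~Micciancio and O.~Regev, ``Worst-case to average-case reductions based on Gaussian measures,'' \emph{SIAM J. Comput.}, vol.~37, 2007.

\bibitem{LLBS} C.~Ling, L.~Luzzi, J.-C. Belfiore, and D.~Stehl\'e, ``Semantically secure lattice codes for the Gaussian wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.

\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th~ed. Amer. Math. Soc., 1975.

\bibitem{Siegel} C.~L. Siegel, ``A mean value theorem in geometry of numbers,'' \emph{Ann. of Math.}, vol.~46, 1945.

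\end{thebibliography}

\end{document}
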